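# A Hellinger Regret Bound for Semi-Bandit Allocation: Near-Optimal Local Rates from One Policy

Claude

*Autonomous unpublished manuscript*

We ask how much regret each instance of an allocation problem forces when investment determines the precision of feedback. Rewards are linear in $K$ unknown means. We allow any compact convex set of plans, any known continuous convex cost, and any known concave nondecreasing precision law. This class contains activation and scaling with minimum commitments, under expected or hard budgets. Recentered Mirror Descent (RMD) solves one concave program per period and needs no tuning. Even for adversarial means, its expected regret over $T$ periods against any fixed plan is controlled by a Hellinger-type distance from that plan to the plans played. For fixed means, this bound reduces to an explicit modulus of the instance. Every policy loses a constant multiple of the modulus at a nearby instance, provided the precision law also limits the available information and the neighborhood lies in the parameter set. RMD matches this bound within a factor $O(K\log T)$, which cannot be improved in general, and an additive $O(\sqrt{\log T})$ term. With bounded feedback, it attains every polynomial growth rate of the modulus without a logarithmic loss. Its regret is logarithmic at almost every instance of every problem in the class. For unit minima, square-root rewards, an expected budget, and means in $(0,1)$, we determine which instances have logarithmic, cube-root, and square-root local rates.

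*Key words*: resource allocation; semi-bandit learning; local minimax regret; best of both worlds

## 1. Introduction

A platform that divides a budget among activities also decides what it will learn. An activity that is rarely funded is rarely observed. The cost of learning therefore depends on which allocations are nearly optimal and on how much they reveal.

Yang et al. (2026) exhibit this dependence in a model with minimum commitments and concave returns. Their optimistic policy, VA-UCB, has regret $O(\log^2T)$ on fixed positive-price instances when no mean equals the resource price. Such a tie can add a term of order $T^{1/3}\log^{4/3}T$, and they construct a pair of instances on which a cube root is necessary. The worst case has order $\sqrt T$. Their mirror descent policy, NCMD, has only a worst-case guarantee. They leave hard budgets and investment-dependent precision for future work.

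These findings raise two questions. What determines the rate at a given instance, for general constraints and feedback? Can one policy attain that rate everywhere and remain safe when the means change?

The usual route to such robustness does not apply. It bounds regret by the probability of missing one optimal pure action, and then uses a positive reward gap. Optimal allocations are often fractional, and their gaps are zero. We replace that probability by a distance that is meaningful for every comparator. Under semi-bandit feedback, the resulting bound is

$$
\operatorname{Reg}_T(u)\;\lesssim\;\sum_{a=1}^K\sqrt{\log(eT)\Big(1+\mathbb E\sum_{t\le T}\big(\sqrt{w_{t,a}}-\sqrt{u_a}\big)^2\Big)},
$$

where $w_t$ is the vector of activation probabilities and $u$ is any feasible vector. We then show that this distance also governs what no policy can avoid.

### 1.1. Main Contributions

All regret bounds are in expectation. Upper bounds use the feedback model in Assumption 1. Lower bounds use the information limit in Assumption 2.

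1. **A regret bound for every comparator.** Theorem 1 proves the inequality above for all compact convex plan sets and concave precision laws. The means may depend arbitrarily on the past, and the feedback needs only two moments. To our knowledge, this is the first such bound under partial feedback for comparators that need not be pure actions.

2. **A formula for the difficulty of an instance.** The modulus $\mathcal M_T(\mu)$ in (4) is computed from the known-mean problem. RMD has regret $O(K\log T\cdot\mathcal M_T(\mu))$, up to an additive $O(\sqrt{\log T})$ term (Theorem 2). Every policy loses $\Omega(\mathcal M_T(\mu))$ within distance $O(1/\mathcal M_T(\mu))$ of $\mu$, if that neighborhood lies in the parameter set (Theorem 3). With bounded feedback, polynomial rates are attained without logarithms.

3. **Logarithmic regret almost everywhere.** In every problem of the class, RMD has $O(\log T)$ regret at Lebesgue-almost every mean vector (Corollary 2). This includes hard budgets with arbitrary known continuous response curves.

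4. **A classification for activation and scaling.** Theorem 4 covers every mean vector in $(0,1)^K$ in the canonical model of Yang et al. (2026). When the optimum is unique, the cube root arises exactly when an activity tied with the price receives nothing. All other unique optima permit $O(\log T)$ regret.

### 1.2. Literature Review

We first discuss allocation models. We then turn to adaptive regret bounds and to local measures of difficulty.

#### 1.2.1. Learning in resource allocation

Lattimore et al. (2014) learn resource cutoffs, and Fontaine et al. (2020) learn concave returns from noisy gradients. Bachoc et al. (2025) consider known response curves with censored feedback. They prove $O(\log^2T)$ regret under diminishing returns and $\widetilde O(K\sqrt T)$ regret in general. Ji et al. (2026) obtain polylogarithmic regret for bandits with a known relative-entropy cost. These works and Yang et al. (2026) assume stationary rewards and derive fast rates from specific forms of curvature.

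#### 1.2.2. Adaptation to stochastic and adversarial rewards

Bubeck and Slivkins (2012) initiated best-of-both-worlds guarantees. Wei and Luo (2018) and Zimmert and Seldin (2021) developed the self-bounding argument that we use, and Zimmert et al. (2019) extended it to combinatorial semi-bandits. Dann et al. (2023) formulate the key inequality in terms of the probability of missing a pure action. Recent semi-bandit guarantees still assume a unique optimal action and a positive gap (Hu et al. 2026).

With full information, MetaGrad's regret depends on the deviations of its iterates from an arbitrary comparator (van Erven et al. 2021). Koolen et al. (2016) derive intermediate stochastic rates from such bounds, and Tsuchiya and Ito (2024) exploit curved feasible sets. MetaGrad's bound is the closest precedent for Theorem 1. With importance-weighted gradients, however, it produces terms $(w_{t,a}-u_a)^2/w_{t,a}$, which diverge as activation becomes rare.

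RMD borrows several ideas. Centering at an average of past iterates appears in Cutkosky and Orabona (2018). The square-root regularizer goes back to Audibert and Bubeck (2009), and Fang et al. (2022) study mirror descent with changing regularizers. Truncation and optimistic corrections follow Bubeck et al. (2013) and Auer et al. (2002).

#### 1.2.3. Local measures of difficulty

Moduli of continuity and hardest local alternatives are classical in estimation (Donoho and Liu 1991, Cai and Low 2015). Chatterjee et al. (2016) apply them to stochastic convex optimization. In bandits, Lai and Robbins (1985) and Combes et al. (2017) identify the coefficient of $\log T$, while Zhang et al. (2025) obtain local minimax rates for linear bandits on ellipsoids. The decision-estimation coefficient (Foster et al. 2021) expresses the general tradeoff between loss and information as a minimax program. Our modulus is a single supremum over plans and applies at every horizon.

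### 1.3. Organization

Section 2 introduces the model and the modulus. Section 3 describes RMD, and Section 4 states the upper and lower bounds. Section 5 draws their consequences for allocation. Section 6 concludes. The appendices contain the proofs.

## 2. Model and Instance Modulus

Section 2.1 specifies plans, feedback, and regret. Section 2.2 gives examples, and Section 2.3 defines the distance and the modulus.

### 2.1. Model and Performance Measure

A *plan* $w$ lists the expected responses of $K$ activities. The set of plans $\mathcal W\subset\mathbb R_+^K$ is compact and convex, with $W_a:=\max_{w\in\mathcal W}w_a>0$ for every $a$. Under means $\mu\in[0,1]^K$, the expected reward of a plan is

$$
f_\mu(w)=\langle\mu,w\rangle-c(w),
$$

where $c$ is a known continuous convex cost. In period $t$, the platform chooses a plan $w_t$ and a possibly randomized implementation of it. The history $\mathscr H_{t-1}$ determines the current means $\mu_t\in[0,1]^K$, which are hidden from the platform. Write $\mathbb E_t$ for expectation given $\mathscr H_{t-1}$ and the chosen plan.

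**Assumption 1 (Precision of feedback).** *Each activity has a known continuous, concave, nondecreasing function $I_a:[0,W_a]\to\mathbb R_+$ with $I_a(W_a)>0$. Each plan has an implementation that returns signals $Z_{t,a}$ with*

$$
\mathbb E_t[Z_{t,a}]=\mu_{t,a}I_a(w_{t,a}),\qquad \mathbb E_t[Z_{t,a}^2]\le I_a(w_{t,a}).
$$

Thus $Z_{t,a}/I_a(w_{t,a})$ is an unbiased estimate with precision at least $I_a(w_{t,a})$. Signals may be correlated across activities. They are *bounded* if it is known that $|Z_{t,a}|\le1$.

Regret against a fixed plan $u$ is

$$
\operatorname{Reg}_T(u)=\mathbb E\sum_{t=1}^T\big[f_{\mu_t}(u)-f_{\mu_t}(w_t)\big].
$$

For each $\mu$, fix any optimal plan $u(\mu)$ and let $\Delta_\mu(w)=f_\mu(u(\mu))-f_\mu(w)$. When $\mu_t=\mu$ in every period, write $\mathcal R_\pi(T;\mu)=\mathbb E\sum_{t\le T}\Delta_\mu(w_t)$ for the regret of policy $\pi$.

Lower bounds require that no implementation be much more informative than $I_a$ indicates.

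**Assumption 2 (Information limit).** *There are $\kappa\ge1$ and a family of instances indexed by their means $\nu\in\Theta\subset[0,1]^K$. The law of a period's observations depends only on $\nu$ and the chosen implementation. For every implementation of every plan $w$, the Kullback–Leibler divergence between these laws under $\nu,\nu'\in\Theta$ is at most $\kappa\sum_aI_a(w_a)(\nu_a-\nu'_a)^2$.*

Throughout, $L=\log(eT)$. Unless stated otherwise, $C$ and $c_0$ denote positive universal constants. Asymptotic notation in $T$ holds the problem and the instance fixed.

### 2.2. Examples

The first three examples have $c=0$ and bounded signals. For Assumption 2, they use independent Bernoulli outcomes and $\Theta=[\epsilon,1-\epsilon]^K$. The Bernoulli divergence between means $p$ and $p'$ is at most $(p-p')^2/[p'(1-p')]$. Put $\kappa_\epsilon=1/[\epsilon(1-\epsilon)]$.

**Example 1 (Activation and scaling).** In the canonical model of Yang et al. (2026), activity $a$ receives $Y_a\in\{0\}\cup[1,n_a]$. If $Y_a>0$, it reveals $X_a\in[0,1]$ with mean $\mu_a$ and earns $X_a\sqrt{Y_a}$. The conditional expected total allocation is at most $B$, where $0<B<\sum_an_a$.

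Set $w_a=\mathbb E\sqrt{Y_a}$. Every randomization has $\mathbb EY_a\ge w_a\vee w_a^2$ and $\mathbb P(Y_a>0)\le w_a\wedge1$. Both hold with equality if we allocate one unit with probability $w_a$ when $w_a\le1$, and allocate $w_a^2$ otherwise. Hence

$$
\mathcal W=\Big\{w:\ 0\le w_a\le\sqrt{n_a},\ \sum_a(w_a\vee w_a^2)\le B\Big\}.
$$

The assumptions hold with $Z_a=X_a\mathbf 1\{Y_a>0\}$, $I_a(w_a)=w_a\wedge1$, and $\kappa=\kappa_\epsilon$.

**Example 2 (Hard constraints).** Let $\mathcal Z\subset[0,1]^K$ be any compact set of feasible response vectors. It may encode several hard budgets, unequal minima, and nonconcave response curves. Playing $z\in\mathcal Z$ earns $\sum_az_aX_a$ and reveals $X_a$ when $z_a>0$.

Take $\mathcal W=\operatorname{conv}\mathcal Z$, and implement $w$ by a lottery on $\mathcal Z$ with mean $w$. Every realization is feasible, and the optimal value is unchanged. Assumption 1 holds with $Z_a=z_aX_a$ and $I_a(w_a)=w_a$. If minimum commitments make every positive response at least $\ell$, Assumption 2 holds with $\kappa=\kappa_\epsilon/\ell$. Combinatorial semi-bandits are the case $\mathcal Z\subset\{0,1\}^K$.

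**Example 3 (Completion feedback).** In Example 2, suppose the platform sees only a completion indicator $Z_a\sim\operatorname{Bernoulli}(\mu_az_a)$, so larger offers are more informative. Both assumptions hold with $I_a(w_a)=w_a$ and $\kappa=\kappa_\epsilon$.

**Example 4 (Purchased precision).** Suppose plan $w$ gives independent Gaussian estimates $\widehat\mu_a$ with means $\mu_a$ and variances $1/J_a(w_a)$. Let each $J_a$ be continuous, concave, nondecreasing, and not identically zero. Both assumptions hold with $I_a=J_a/(1+J_a)$, $Z_a=I_a(w_a)\widehat\mu_a$, and $\kappa=1+\max_aJ_a(W_a)$.

### 2.3. Information Distance and Modulus

A change in exposure matters more where feedback is scarce. Define

$$
g_a(x)=\int_0^x\frac{ds}{\sqrt{I_a(s)}},\qquad H(w,u)^2=\sum_a\big(g_a(w_a)-g_a(u_a)\big)^2. \tag{1}
$$

For $I_a(x)=x$, we have $H(w,u)=2\|\sqrt w-\sqrt u\|_2$, a Hellinger distance. In general, $g_a$ is increasing and concave.

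Concavity of $I_a$ makes $x/I_a(x)$ nondecreasing. Thus $I_a(x')s/x'\le I_a(s)\le I_a(x')$ for $s\le x'$. Integration gives

$$
\frac{x'-x}{\sqrt{I_a(x')}}\le g_a(x')-g_a(x)\le\frac{2(x'-x)}{\sqrt{I_a(x')}},\qquad 0\le x<x'\le W_a. \tag{2}
$$

We use the scale parameters

$$
D_a=g_a(W_a),\qquad D=\sum_aD_a,\qquad \rho=\max_a\frac{W_a}{I_a(W_a)}. \tag{3}
$$

For real $n>0$, the *modulus* of instance $\mu$ is

$$
\mathcal M_n(\mu)=\sup_{w\in\mathcal W}\ \min\left\{\sqrt n\,H(w,u(\mu)),\ \frac{H(w,u(\mu))^2}{\Delta_\mu(w)}\right\}, \tag{4}
$$

where a ratio with zero denominator is infinite. The second term is the loss incurred while gathering enough evidence to reject $w$. The first caps this loss when $n$ periods do not suffice. The modulus is nondecreasing in $n$ and at most $D\sqrt n$. By definition, every plan satisfies

$$
H(w,u(\mu))^2\le\mathcal M_n(\mu)\,\Delta_\mu(w)+\mathcal M_n(\mu)^2/n. \tag{5}
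$$

## 3. Recentered Mirror Descent

To have small regret near a fractional optimum, a policy must take smaller steps as its plans concentrate. It must also be able to leave that region if the means change. RMD meets both needs with a regularizer that has bounded slope in the coordinates $y=g_a(w_a)$, and places its curvature where past plans lie. Its building block is

$$
\phi(d,r)=\big(\sqrt{r+|d|}-\sqrt r\big)^2,\qquad r>0.
$$

This function is nearly quadratic for $|d|\ll r$ and nearly linear for $|d|\gg r$. Its curvature decays as $|d|^{-3/2}$. That exponent balances the cost of a noisy step against the cost of changing the width $r$.

Each activity stores a center $v$, a cumulative deviation $E$, and a dual score $\xi$. Below, $\operatorname{clip}(x;m)$ is the projection of $x$ onto $[-m,m]$.

**Algorithm 1** RMD

*Initialize* $v_{1,a}=0$, $E_{1,a}=D_a$, and $\xi_{0,a}=0$. *For* $t=1,2,\dots$, apply the following steps to all activities.

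1. Set $r_{t,a}=E_{t,a}/t$ and $F_{t,a}(y)=9\sqrt t\,\big[\phi(y-v_{t,a},r_{t,a})-2y\big]$.

2. Choose
$$
w_t=\arg\max_{w\in\mathcal W}\Big\{\langle\xi_{t-1},w\rangle-c(w)-\sum_aF_{t,a}(g_a(w_a))\Big\}.
$$

3. Set $y_{t,a}=g_a(w_{t,a})$, $I_{t,a}=I_a(w_{t,a})$, $e_{t,a}=|y_{t,a}-v_{t,a}|$, and $\omega_{t,a}=(1/t+e_{t,a}/E_{t,a})^{1/2}$.

4. Set $b_{t,a}=0$ if signals are bounded and $I_{t,a}\ge\omega_{t,a}^2$. Otherwise set $b_{t,a}=1$.

5. Implement $w_t$ as in Assumption 1, observe $Z_t$, and form
$$
\zeta_{t,a}=\operatorname{clip}\big(Z_{t,a}/\sqrt{I_{t,a}};\,1/\omega_{t,a}\big)+b_{t,a}\,\omega_{t,a}/4 .
$$

6. Update
$$
\xi_{t,a}=\frac{F'_{t,a}(y_{t,a})+\zeta_{t,a}}{\sqrt{I_{t,a}}},\qquad v_{t+1,a}=\frac{t\,v_{t,a}+y_{t,a}}{t+1},\qquad E_{t+1,a}=E_{t,a}+e_{t,a}.
$$

Clipping keeps each step within the region where the current curvature applies. The correction $\omega_{t,a}/4$ makes the clipping bias optimistic, so it is harmless against comparators that invest more than the platform does.

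RMD uses neither the horizon nor the modulus. Step 2 is strictly concave, and we assume that it is solved exactly. In Example 1, it is separable with one budget constraint and reduces to a search over one price. In Example 2, it can be computationally hard.

## 4. Regret Guarantees and Local Optimality

Section 4.1 bounds regret for arbitrary means. Section 4.2 specializes the bound to an instance, and Section 4.3 gives the lower bound.

### 4.1. Regret against an Arbitrary Plan

**Theorem 1 (Hellinger regret bound).** *Under Assumption 1, fix $T\ge1$ and $u\in\mathcal W$, and let $\delta_{t,a}=|g_a(w_{t,a})-g_a(u_a)|$. For any history-dependent means, RMD satisfies the following bounds.*

*(i)*

$$
\operatorname{Reg}_T(u)\le C\sum_a\sqrt{L\Big(D_a^2+\mathbb E\sum_{t\le T}\delta_{t,a}^2\Big)}\le CD\sqrt L+C\sqrt{KL\;\mathbb E\sum_{t\le T}H(w_t,u)^2}.
$$

*(ii) If signals are bounded, then for every $q>2$ there is $C_q$, depending only on $q$, such that*

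$$
\operatorname{Reg}_T(u)\le C_q\,T^{1/2-1/q}\sum_a\Big(D_a^q+\mathbb E\sum_{t\le T}\delta_{t,a}^q\Big)^{1/q}+3K\rho L .
$$

For a multi-armed bandit and a pure comparator $a$, we have $H(w_t,u)^2\le8(1-w_{t,a})$. Part (i) then gives the familiar self-bounding inequality. It remains informative when $u$ is fractional.

In Example 1, $H^2\le8B$ and $D_a\le2\sqrt B$. For $T\ge K$, regret is therefore at most $C\sqrt{KBTL}$, even for adversarial means. This is within $\sqrt L$ of the stationary lower bound of Yang et al. (2026) in their scarce-budget range.

### 4.2. Regret at a Given Instance

Measure the departure of the means from a reference instance $\mu$ by

$$
\Gamma=\mathbb E\sum_{t\le T}\max_{w\in\mathcal W}\big|\langle\mu_t-\mu,\,u(\mu)-w\rangle\big|.
$$

Stationary means have $\Gamma=0$.

**Theorem 2 (Instance-dependent regret).** *Suppose Assumption 1 holds and $\mu\in[0,1]^K$.*

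*(i) With $\mathcal M=\mathcal M_{T/(KL)}(\mu)\le\mathcal M_T(\mu)$, RMD satisfies*

$$
\operatorname{Reg}_T(u(\mu))\le C\big(KL\,\mathcal M+\sqrt{KL\,\mathcal M\,\Gamma}+D\sqrt L\big).
$$

*In particular, $\mathcal R_{\rm RMD}(T;\mu)=O(\log T)$ if $\sup_n\mathcal M_n(\mu)<\infty$.*

*(ii) If signals are bounded and $\mathcal M_n(\mu)=O(n^\alpha)$ for some $\alpha\in(0,1/2]$, then $\mathcal R_{\rm RMD}(T;\mu)=O(T^\alpha)$.*

The theorem needs no gap, curvature, or uniqueness condition. The modulus accounts for each of these features when it is present.

### 4.3. Local Lower Bound and Near-Optimality

A policy that always plays $u(\mu)$ has no regret at $\mu$. A lower bound must therefore involve nearby instances.

**Theorem 3 (Local lower bound).** *Let the functions $I_a$ be as in Assumption 1, and suppose Assumption 2 holds. Let $\mathcal M_T(\mu)>0$, and suppose $\Theta$ contains the box*

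$$
\mathcal B=\{\nu:\ \|\nu-\mu\|_\infty\le32\rho/\mathcal M_T(\mu)\}.
$$

*Then some set $\mathcal N\subset\mathcal B$ of three instances satisfies*

$$
\inf_\pi\max_{\nu\in\mathcal N}\mathcal R_\pi(T;\nu)\ \ge\ \frac{c_0}{\kappa}\max_{\nu\in\mathcal N}\mathcal M_T(\nu)\ \ge\ \frac{c_0}{\kappa}\,\mathcal M_T(\mu).
$$

The bound applies to policies that know $T$ and know that the instance lies in $\mathcal N$. Its constant does not depend on $K$ or on the plan set. At an interior point of $\Theta$, the box condition holds for large $T$ unless the modulus is bounded. In the bounded case, Theorem 2 already gives logarithmic regret.

Theorems 2 and 3 together allow a comparison at a common instance.

**Corollary 1 (Local near-optimality).** *Under Assumption 1 and the conditions of Theorem 3, every policy $\pi$ has an instance $\nu\in\mathcal B$ such that*

$$
\max\{\mathcal R_{\rm RMD}(T;\mu),\ \mathcal R_{\rm RMD}(T;\nu)\}\le C\kappa KL\,\mathcal R_\pi(T;\nu)+CD\sqrt L .
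$$

The factor $KL$ between regret and the modulus is necessary in general. Consider a Bernoulli bandit with $K\ge2$ and means $(\frac12,\frac12-\Delta,\dots,\frac12-\Delta)$, where $0<\Delta\le\frac14$. Its modulus is at most $8/\Delta$. Suppose a policy has $O(\log T)$ regret whenever the best arm is unique. The lower bound of Lai and Robbins (1985) then forces asymptotic regret of order at least $K\log T/\Delta$ on this instance.

## 5. Operating Implications

Section 5.1 shows that polynomial rates are exceptional. Section 5.2 locates the exceptions in the activation-and-scaling model, and Section 5.3 examines the role of precision.

### 5.1. Almost Every Instance

**Corollary 2 (Logarithmic regret almost everywhere).** *Under Assumption 1, $\sup_n\mathcal M_n(\mu)<\infty$ for Lebesgue-almost every $\mu\in[0,1]^K$. At every such instance, $\mathcal R_{\rm RMD}(T;\mu)=O(\log T)$.*

Hard budgets and nonconcave responses can make the known-mean problem difficult, and can enlarge the constant. They cannot force polynomial regret on a set of instances of positive volume.

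### 5.2. Classification for Activation and Scaling

In Example 1, let $x_a=w_a\vee w_a^2$ be the expected allocation and $h(x)=x\wedge\sqrt x$. The known-mean problem maximizes $\sum_a\mu_ah(x_a)$ subject to $0\le x_a\le n_a$ and $\sum_ax_a\le B$. Let $\lambda^*$ be its largest optimal budget multiplier.

**Theorem 4 (Three local rates).** *In Example 1, every $\mu\in(0,1)^K$ falls into exactly one row below.*

| Known-mean optimum | $\mathcal M_T(\mu)$ | $\mathcal R_{\rm RMD}(T;\mu)$ |
|---|---|---|
| (a) Unique, and no $a$ has both $x_a^*=0$ and $\mu_a=\lambda^*$ | $O(1)$ | $O(\log T)$ |
| (b) Unique, and some $a$ has $x_a^*=0$ and $\mu_a=\lambda^*$ | $\Theta(T^{1/3})$ | $O(T^{1/3})$ |
| (c) Not unique | $\Theta(T^{1/2})$ | $O(T^{1/2})$ |

*In rows (b) and (c), let $\alpha=1/3$ and $\alpha=1/2$, respectively. For all large $T$, every admissible policy has regret $\Omega(T^\alpha)$ on some Bernoulli instance within $O(T^{-\alpha})$ of $\mu$.*

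A single marginal activity with a fractional activation probability is tied with the price, but it belongs to row (a). It is observed at a constant rate, so the tie causes no polynomial loss. In row (b), the tied activity supplies no observations at the optimum. The cube root occurs at every such instance.

In row (c), the bound of Yang et al. (2026) for VA-UCB at $\mu$ itself is smaller than ours. Theorem 4 shows that no policy can keep this advantage throughout a neighborhood of radius $O(T^{-1/2})$.

### 5.3. Precision and the Regret Exponent

Consider one activity with $\mathcal W=[0,1]$, cost $c(w)=w/2+w^p$ for $p>1$, and $\mu=1/2$. A Bernoulli outcome is observed with probability $w^\gamma$, where $0\le\gamma\le1$. Then $\Delta_\mu(w)=w^p$, and $H(w,0)$ is proportional to $w^{1-\gamma/2}$.

The modulus is bounded if $p+\gamma\le2$. Otherwise, balancing the terms in (4) gives

$$
\mathcal M_T(\mu)=\Theta\big(T^{(p+\gamma-2)/(2p+\gamma-2)}\big),
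$$

and Theorems 2 and 3 give matching local rates. Every exponent in $(0,1/2)$ occurs. The cube root corresponds to $p=2$ and $\gamma=1$: curvature makes the loss quadratic, while minimum commitments make information linear in exposure. Changing $I_a$ by bounded factors changes the modulus only by bounded factors. The exponent therefore depends on the precision law only through its behavior near zero.

## 6. Conclusions and Future Work

One distance between plans controls both the regret of RMD against changing means and the loss that every policy must incur near a fixed instance. This gives a common explanation for logarithmic, cube-root, and square-root rates. It applies to hard budgets and to investment-dependent precision.

Our guarantees hold in expectation and assume exact concave optimization. We have not optimized their constants. Although the factor $K\log T$ is necessary in general, it can be loose for particular problems. A finer modulus that captures the dependence on $K$ at each instance remains open. So does a treatment of increasing returns to precision, where occasional large investments may be the cheapest source of information.

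## Appendix A. Proof of Theorem 1

### A.1. Reduction to one activity

Direct differentiation gives

$$
|\partial_d\phi|<1,\qquad \partial_d^2\phi=\frac{\sqrt r}{2(r+|d|)^{3/2}},\qquad \partial_r\phi=-\frac{\phi}{\sqrt{r(r+|d|)}} .
$$

Since $\phi\le|d|$, the last derivative lies in $[-\sqrt{|d|/r},0]$. Hence

$$
0\le\phi(d,r)-\phi(d,r')\le2\sqrt{|d|}\,\big(\sqrt{r'}-\sqrt r\big),\qquad r\le r'. \tag{6}
$$

Each $F_{t,a}$ is twice continuously differentiable and strictly convex on $\mathbb R$, with $-27\sqrt t<F'_{t,a}<-9\sqrt t$. Because $g_a$ is concave and strictly increasing, $F_{t,a}\circ g_a$ is strictly convex. Thus $w_t$ exists and is unique.

Compare $w_t$ with $w_t+\varepsilon(u-w_t)$ in Step 2, use convexity of $c$, and let $\varepsilon\downarrow0$. For every $u\in\mathcal W$, this gives

$$
\sum_a\big|F'_{t,a}(y_{t,a})\big|\,g_a'(w_{t,a})(u_a-w_{t,a})\le c(u)-c(w_t)-\langle\xi_{t-1},u-w_t\rangle . \tag{7}
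$$

First apply (7) to a plan $u$ with all coordinates positive, allowing $g_a'(0)=\infty$. Such a plan exists by convexity. Since $xg_a'(x)\le D_a$ for $x>0$, the $a$th summand is at least $9\sqrt t\,g_a'(w_{t,a})u_a-27\sqrt tD_a$. If $\xi_{t-1}$ is bounded, then so are $g_a'(w_{t,a})=I_{t,a}^{-1/2}$ and $\xi_t$. By induction, the algorithm is well defined and its variables have deterministic bounds in each period. This justifies the expectations below.

Put $\widetilde\mu_{t,a}=\zeta_{t,a}\,g_a'(w_{t,a})$. By Step 6, inequality (7) is equivalent to

$$
f_{\widetilde\mu_t}(u)-f_{\widetilde\mu_t}(w_t)\le\langle\xi_t-\xi_{t-1},u-w_t\rangle .
$$

Consequently,

$$
\operatorname{Reg}_T(u)\le\sum_a\mathbb E\sum_{t\le T}\Big[(\xi_{t,a}-\xi_{t-1,a})(u_a-w_{t,a})+(\mu_{t,a}-\widetilde\mu_{t,a})(u_a-w_{t,a})\Big]. \tag{8}
$$

The plan set and the cost no longer appear.

### A.2. Three estimates for one activity

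Fix $a$ and omit its index, except in $D_a$ and $W_a$. Write $z=g(u)$, so $\delta_t=|y_t-z|$. With $y_0=0$ and $e_0=D_a$, the updates give

$$
v_t=\frac1t\sum_{s<t}y_s,\qquad E_t=\sum_{s<t}e_s,\qquad e_t\le D_a\le E_t .
$$

Define $m_t=r_t+e_t$ and $Q_t=m_t\omega_t$. Then

$$
\frac1t\le\omega_t^2=\frac{m_t}{E_t}\le2,\qquad Q_t=\frac{m_t^{3/2}}{\sqrt{E_t}}\ge\max\Big\{\frac{m_t}{\sqrt t},\ \frac{e_t^{3/2}}{\sqrt{E_t}}\Big\}. \tag{9}
$$

The definition of $\zeta_t$ and Assumption 1 imply

$$
|\zeta_t|\le\frac1{\omega_t}+\frac{\omega_t}4\le\frac{3}{2\omega_t}\le\frac32\sqrt t,\qquad \mathbb E_t\zeta_t^2\le\Big(1+\frac{\omega_t}4\Big)^2\le2 . \tag{10}
$$

**Lemma A.1 (Bias).** $\ \mathbb E_t[(\mu_t-\widetilde\mu_t)(u-w_t)]\le\frac12b_t\omega_t(y_t-z)_+$.

*Proof.* If $b_t=0$, then $|Z_t|/\sqrt{I_t}\le1/\omega_t$. No clipping occurs, and $\widetilde\mu_t$ is unbiased.

Suppose $b_t=1$. The variable $Z_t/\sqrt{I_t}$ has conditional second moment at most one, and $(|x|-1/\omega)_+\le\omega x^2/4$. Clipping therefore changes its mean by at most $\omega_t/4$. After the correction,

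$$
0\le\mathbb E_t\widetilde\mu_t-\mu_t\le\tfrac12\omega_tg'(w_t).
$$

Concavity of $g$ gives $g'(w_t)(w_t-u)_+\le(y_t-z)_+$, which proves the claim. ∎

**Lemma A.2 (One step).** *For every $x\in[0,W_a]$,*

$$
\xi_t(x-w_t)\le F_t(g(x))-F_t(y_t)+\zeta_t^2Q_t/3 .
$$

*Proof.* Let $s=g(x)-y_t$. Concavity gives $g'(w_t)(x-w_t)\ge s$, and (10) gives $F_t'(y_t)+\zeta_t<0$. Therefore

$$
\xi_t(x-w_t)\le(F_t'(y_t)+\zeta_t)s=F_t(y_t+s)-F_t(y_t)+\chi(s),
$$

where $\chi(s)=\zeta_ts-[F_t(y_t+s)-F_t(y_t)-F_t'(y_t)s]$ is concave on $\mathbb R$.

For $|s|\le m_t$, we have $r_t+|y_t+s-v_t|\le2m_t$. Hence

$$
F_t''(y_t+s)\ge\frac{9\sqrt{E_t}}{2(2m_t)^{3/2}}=\frac{9}{4\sqrt2\,Q_t}\ge\frac3{2Q_t}=:k .
$$

By (10), $|\zeta_t|\le km_t$. Thus $\chi'(m_t)\le0\le\chi'(-m_t)$, and $\chi$ attains its global maximum in $[-m_t,m_t]$. On that interval,

$$
\chi(s)\le\zeta_ts-ks^2/2\le\zeta_t^2/(2k)=\zeta_t^2Q_t/3 .\qquad∎
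$$

**Lemma A.3 (Moving the regularizer).** *With $F_0=0$,*

$$
P:=\sum_{t\le T}\big[(F_t-F_{t-1})(z)-(F_t-F_{t-1})(y_t)\big]\le36\sum_{t\le T}\frac{\delta_t}{\sqrt t}+54\sum_{t\le T}Q_t .
$$

*Proof.* Write $F_t=9\sqrt t\,G_t$, where $G_t$ is 3-Lipschitz. Then

$$
(F_t-F_{t-1})/9=(\sqrt t-\sqrt{t-1})\,G_t+\sqrt{t-1}\,(G_t-G_{t-1}),
$$

with the second term absent at $t=1$. The first term contributes at most $3\delta_t/\sqrt t$ to $P/9$. For $t\ge2$, split $G_t(y)-G_{t-1}(y)$ into a change of center and a change of width:

$$
\big[\phi(y-v_t,r_{t-1})-\phi(y-v_{t-1},r_{t-1})\big]+\big[\phi(y-v_t,r_t)-\phi(y-v_t,r_{t-1})\big].
$$

The first bracket has absolute value at most $|v_t-v_{t-1}|=e_{t-1}/t$. Its evaluations at $z$ and $y_t$ contribute at most $2e_{t-1}/\sqrt{t-1}\le2Q_{t-1}$.

If $r_t\le r_{t-1}$, the second bracket is nonnegative, so we need only its value at $z$. Since $(t-1)r_{t-1}\le tr_t$, we have $\sqrt{t-1}(\sqrt{r_{t-1}}-\sqrt{r_t})\le\sqrt{r_t/t}$. By (6), the contribution is at most

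$$
2\sqrt{|z-v_t|\,r_t/t}\le\frac{\delta_t+e_t+r_t}{\sqrt t}\le\frac{\delta_t}{\sqrt t}+Q_t .
$$

If $r_t>r_{t-1}$, the second bracket is nonpositive, so we need only its value at $y_t$. Here

$$
\sqrt{t-1}\,(\sqrt{r_t}-\sqrt{r_{t-1}})\le\sqrt{E_t}-\sqrt{E_{t-1}}\le e_{t-1}/\sqrt{E_t}.
$$

By (6) and (9), the contribution is at most

$$
\frac{2\sqrt{e_t}\,e_{t-1}}{\sqrt{E_t}}\le\frac{2\,(e_t^{3/2}+e_{t-1}^{3/2})}{\sqrt{E_t}}\le2Q_t+2Q_{t-1}.
$$

Summing gives $P/9\le4\sum_t\delta_t/\sqrt t+6\sum_tQ_t$. ∎

### A.3. Summation

Let $w_t^+=w_{t+1}$ for $t<T$ and $w_T^+=u$. Summation by parts and Lemma A.2 give

$$
\sum_t(\xi_t-\xi_{t-1})(u-w_t)=\sum_t\xi_t(w_t^+-w_t)\le P+\tfrac13\sum_t\zeta_t^2Q_t .
$$

By (10) and Lemmas A.1 and A.3, activity $a$ contributes at most

$$
\mathbb E\Big[36\sum_t\frac{\delta_t}{\sqrt t}+55\sum_tQ_t+\frac12\sum_tb_t\omega_t(y_t-z)_+\Big] \tag{11}
$$

to (8). We bound these sums on every sample path.

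First, $x\le2\log(1+x)$ on $[0,1]$ and $E_{T+1}\le(T+1)D_a$. Hence

$$
\sum_t\omega_t^2\le1+\log T+2\log(E_{T+1}/E_1)\le3L . \tag{12}
$$

Second, we use Hardy's inequality (Hardy et al. 1952). For $q>1$, it states that the running averages of a nonnegative sequence have $\ell_q$ norm at most $q/(q-1)$ times that of the sequence. For $q\ge2$, put $N_q=(D_a^q+\sum_{t\le T}\delta_t^q)^{1/q}$. Since $e_t\le\delta_t+t^{-1}\sum_{s<t}|y_s-z|$ and $|y_0-z|\le D_a$, we obtain

$$
\|(e_t)_{t=1}^T\|_q\le3N_q,\qquad \|(e_t)_{t=0}^T\|_q\le4N_q .
$$

The widths $r_t$ are the running averages of $e_0,e_1,\dots$. A second application gives

$$
\|r\|_q\le8N_q,\qquad\|m\|_q\le11N_q . \tag{13}
$$

*Part (i).* Use $t^{-1/2}\le\omega_t$, $Q_t=\omega_tm_t$, and Cauchy–Schwarz. By (12) and (13), the expression inside (11) is at most $642\sqrt{3L}\,N_2$. Jensen's inequality and summation over activities give the first bound. The second follows from subadditivity of the square root and Cauchy–Schwarz over activities.

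*Part (ii).* With bounded signals, $b_t=1$ implies $I_t<\omega_t^2$. By (2), $y_t\le2w_t/\sqrt{I_t}\le2\rho\sqrt{I_t}\le2\rho\omega_t$. The last term of (11) is therefore at most $\rho\sum_t\omega_t^2\le3\rho L$.

For the other terms, $Q_t\le\sqrt2\,(r_t/\sqrt t+e_t^{3/2}/\sqrt{E_t})$. Because $q>2$, Hölder's inequality and (13) give

$$
\sum_t(\delta_t+r_t)/\sqrt t\le C_qT^{1/2-1/q}N_q .
$$

Set $\theta=1/(2q-2)$ and $\beta=1/(2-2\theta)<1$. Then $e_t^{3/2}E_t^{-1/2}=(e_t^q)^\theta(e_tE_t^{-\beta})^{1-\theta}$. Since $E_{t+1}\le2E_t$,

$$
\sum_te_tE_t^{-\beta}\le2\sum_te_tE_{t+1}^{-\beta}\le\frac{2E_{T+1}^{1-\beta}}{1-\beta}.
$$

Also, $E_{T+1}\le4(T+1)^{1-1/q}N_q$. Another application of Hölder's inequality yields

$$
\sum_t\frac{e_t^{3/2}}{\sqrt{E_t}}\le C_qN_q^{q\theta}E_{T+1}^{1/2-\theta}\le C_qT^{1/2-1/q}N_q .
$$

The last step uses $q\theta+\frac12-\theta=1$ and $(1-\frac1q)(\frac12-\theta)=\frac12-\frac1q$. Jensen's inequality and summation over activities finish the proof. ∎

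## Appendix B. Proof of Theorem 2

*Part (i).* Let $u=u(\mu)$ and $R=\operatorname{Reg}_T(u)$. We may assume $R\ge0$. The definition of $\Gamma$ gives $\mathbb E\sum_t\Delta_\mu(w_t)\le R+\Gamma$. Applying (5) with $n=T/(KL)$,

$$
\mathbb E\sum_tH(w_t,u)^2\le\mathcal M(R+\Gamma)+KL\,\mathcal M^2 .
$$

Theorem 1(i) now gives

$$
R\le CD\sqrt L+C\sqrt{KL\mathcal MR}+C\sqrt{KL\mathcal M\Gamma}+CKL\mathcal M .
$$

The second term is at most $R/2+C^2KL\mathcal M/2$. Rearranging proves the claim.

*Part (ii).* For $\alpha=1/2$, use Theorem 1(ii) with $q=4$ and $\delta_{t,a}\le D_a$.

For $\alpha<1/2$, suppose $\mathcal M_n(\mu)\le An^\alpha$ for $n\ge1$. Set $q=(2-2\alpha)/(1-2\alpha)>2$. Fix a plan $w\ne u$, and abbreviate $H=H(w,u)$ and $\Delta=\Delta_\mu(w)$. Then $\Delta>0$, since otherwise $\mathcal M_n(\mu)\ge\sqrt nH$ for all $n$.

If $H\ge\Delta$, choosing $n=(H/\Delta)^2$ in (4) gives $H^2/\Delta\le A(H/\Delta)^{2\alpha}$. This is equivalent to $H^q\le A^{1/(1-2\alpha)}\Delta$. If $H<\Delta$, then $H^q\le D^{q-1}\Delta$. Thus $H^q\le A'\Delta$ for all plans, where $A'$ depends on the instance.

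For $R=\mathcal R_{\rm RMD}(T;\mu)$, it follows that $\mathbb E\sum_t\delta_{t,a}^q\le A'R$. Theorem 1(ii) gives

$$
R=O\big(T^{1/2-1/q}(1+R)^{1/q}+L\big).
$$

Hence $R=O(T^{(q-2)/(2q-2)})=O(T^\alpha)$. ∎

## Appendix C. Proof of Theorem 3

We first construct two alternatives to a given instance. We then move the center so that the alternatives have comparable moduli.

**Step 1: The perturbation.** Write $\mathcal M=\mathcal M_T(\mu)$ and $u=u(\mu)$. Choose $\bar w$ for which the minimum in (4) is at least $\mathcal M/2$. With $\bar H=H(\bar w,u)>0$,

$$
\mathcal M^2/T\le4\bar H^2,\qquad\Delta_\mu(\bar w)\le2\bar H^2/\mathcal M . \tag{14}
$$

Let $\eta_a=|g_a(\bar w_a)-g_a(u_a)|$. Define $d_a=\eta_a^2/(\bar w_a-u_a)$, with $d_a=0$ if $\bar w_a=u_a$. Then $\langle d,\bar w-u\rangle=\bar H^2$. Set

$$
\mu^\pm=\mu\pm4d/\mathcal M .
$$

For $d_a\ne0$, put $s_a=\bar w_a\vee u_a$. Inequality (2) gives

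$$
|d_a|\le\frac{2\eta_a}{\sqrt{I_a(s_a)}}\le\frac{4s_a}{I_a(s_a)}\le4\rho . \tag{15}
$$

In particular, $\|\mu^\pm-\mu\|_\infty\le16\rho/\mathcal M$.

**Step 2: No plan is good for both alternatives.** For any plan $w$, compare it with $\bar w$ under $\mu^+$ and with $u$ under $\mu^-$. By (14),

$$
\Delta_{\mu^+}(w)+\Delta_{\mu^-}(w)\ge2\Delta_\mu(w)-\Delta_\mu(\bar w)+\frac{4\bar H^2}{\mathcal M}\ge\frac{2\bar H^2}{\mathcal M}. \tag{16}
$$

**Step 3: Informative plans are far from $u$.** Fix $w$ and a coordinate with $d_a\ne0$. If $w_a\le2s_a$, then $I_a(w_a)\le2I_a(s_a)$. By (15), $I_a(w_a)d_a^2\le8\eta_a^2$.

If $w_a>2s_a$, then $|d_a|\le4w_a/I_a(w_a)$ and $w_a\le2(w_a-u_a)$. By (2),

$$
I_a(w_a)d_a^2\le\frac{64(w_a-u_a)^2}{I_a(w_a)}\le64\big(g_a(w_a)-g_a(u_a)\big)^2 .
$$

Summing over coordinates and using (5) and (14),

$$
\sum_aI_a(w_a)d_a^2\le8\bar H^2+64H(w,u)^2\le264\bar H^2+64\mathcal M\,\Delta_\mu(w). \tag{17}
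$$

**Step 4: Testing.** Let $\varepsilon=1/(42000\kappa)$ and $n=\lceil\varepsilon\mathcal M^2/\bar H^2\rceil$. By (14), $n\le T$. Suppose $\mathcal R_\pi(T;\mu)\le\varepsilon\mathcal M$.

Let $\mathbb P$ and $\mathbb P^\pm$ be the laws of $(w_1,\dots,w_n)$ under $\mu$ and $\mu^\pm$. These plans depend only on the policy's randomness and on the first $n-1$ periods of feedback. The chain rule, Assumption 2, and (17) give

$$
\operatorname{KL}(\mathbb P\,\|\,\mathbb P^\pm)\le\frac{16\kappa}{\mathcal M^2}\big[264(n-1)\bar H^2+64\varepsilon\mathcal M^2\big]\le5248\,\kappa\varepsilon\le\frac18 .
$$

By Pinsker's inequality and the triangle inequality, $\mathbb P^+$ and $\mathbb P^-$ are within total variation distance $1/2$. Sum (16) over the first $n$ periods and integrate against their common part. Losses are nonnegative, so

$$
\mathcal R_\pi(T;\mu^+)+\mathcal R_\pi(T;\mu^-)\ge\frac{n\bar H^2}{\mathcal M}\ge\varepsilon\mathcal M .
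$$

Every policy therefore has regret at least $\varepsilon\mathcal M/2$ at one of $\mu,\mu^+,\mu^-$.

**Step 5: Choosing the center.** If either alternative has modulus greater than twice that of the current center, make it the center and repeat the construction. The process stops because all moduli are at most $D\sqrt T$.

The total displacement, including the final alternatives, is at most $\sum_{k\ge0}16\rho\,2^{-k}/\mathcal M_T(\mu)$. All instances used thus lie in $\mathcal B$. Let $\mathcal N$ consist of the final center and its alternatives. That center has modulus at least $\mathcal M_T(\mu)$ and at least half the maximum over $\mathcal N$. Step 4 proves the theorem with $c_0=1/168000$. ∎

## Appendix D. Proofs for Section 5

### D.1. Proof of Corollary 2

The function $V(\mu)=\max_wf_\mu(w)$ is convex, Lipschitz, and coordinatewise nondecreasing on $\mathbb R^K$. Every optimal plan is a subgradient of $V$. Alexandrov's theorem states that a finite convex function has a second-order Taylor expansion almost everywhere (Evans and Gariepy 2015, Section 6.4).

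At such a point, $u=u(\mu)=\nabla V(\mu)$. For some $A>0$,

$$
V(\mu+d)\le V(\mu)+\langle u,d\rangle+A\|d\|_2^2 .
$$

This holds for small $d$ by the expansion, and for all $d$ after enlarging $A$, because $V$ is Lipschitz. Also, $V(\mu+d)\ge f_\mu(w)+\langle d,w\rangle$. Taking $d=(w-u)/(2A)$ gives

$$
\Delta_\mu(w)\ge\|w-u\|_2^2/(4A).
$$

For a coordinate with $u_a>0$, inequality (2) then yields

$$
\big(g_a(w_a)-g_a(u_a)\big)^2\le\frac{4(w_a-u_a)^2}{I_a(u_a)}\le\frac{16A}{I_a(u_a)}\,\Delta_\mu(w).
$$

It remains to treat $u_a=0$. Consider a line parallel to the $a$th unit vector $\mathbf e_a$. If $V$ has zero right derivative at two points of this line, it is constant between them. Thus at most one point of the line has zero right derivative while $V$ is nonconstant on every right neighborhood. The set of such points is Borel, and Fubini's theorem shows that it is null.

Outside this set, $u_a=0$ implies $V(\mu+\varepsilon\mathbf e_a)=V(\mu)$ for some $\varepsilon>0$. Hence $\Delta_\mu(w)\ge\varepsilon w_a$. By (2), $g_a(w_a)^2\le4\rho w_a\le4\rho\Delta_\mu(w)/\varepsilon$.

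At almost every $\mu$, therefore, $H(w,u)^2$ is at most a constant times $\Delta_\mu(w)$ for all $w$. The modulus is bounded, and Theorem 2(i) applies. ∎

### D.2. Proof of Theorem 4

Constants in this proof depend on the instance. In Example 1, $g_a(w_a)$ equals $2\sqrt{x_a}$ for $x_a\le1$ and $1+\sqrt{x_a}$ otherwise. Writing $H$ for the distance from an optimum $x^*$, we have

$$
H^2\le4\sum_a\big(\sqrt{x_a}-\sqrt{x_a^*}\big)^2 . \tag{18}
$$

In row (c), a second optimum has $H>0$ and zero loss. Thus $\mathcal M_T(\mu)=\Theta(\sqrt T)$.

Now suppose $x^*$ is unique. All means are positive and $B<\sum_an_a$, so $\lambda^*>0$ and the budget binds. The loss of a feasible allocation $x$ is

$$
\Delta=\sum_a\ell_a(x_a)+\lambda^*\Big(B-\sum_ax_a\Big),
$$

where $\ell_a(x)=[\mu_ah(x_a^*)-\lambda^*x_a^*]-[\mu_ah(x)-\lambda^*x]\ge0$. There are three kinds of activity.

- If $\mu_a<\lambda^*$, then $x_a^*=0$ and $\ell_a(x)\ge(\lambda^*-\mu_a)x$.
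- If $\mu_a>\lambda^*$, then $\mu_ah(x)-\lambda^*x$ has a positive constant slope on $[0,1]$ and is strongly concave on $[1,n_a]$. Hence $(x-x_a^*)^2=O(\ell_a(x))$.
- If $\mu_a=\lambda^*$, then $x_a^*\le1$ and $\ell_a(x)\ge\lambda^*(x-1)_+/2$. Call this set of activities $\mathcal G$.

Since $\Delta$ is bounded, every deviation outside $\mathcal G$ is $O(\sqrt\Delta)$, as is the unused budget. Therefore

$$
\Big|\sum_{a\in\mathcal G}(x_a-x_a^*)\Big|=O(\sqrt\Delta).
$$

Uniqueness implies that $|\mathcal G|\le1$, or that $x^*$ is identically zero on $\mathcal G$, or that it is identically one there. Otherwise, resources could be moved between two tied activities without loss.

In the first two cases, the bound on the sum controls each tied deviation. In the third, each positive deviation is $O(\Delta)$, so the bound on the sum controls the negative ones. Thus $|x_a-x_a^*|=O(\sqrt\Delta)$ for every $a$.

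If $x_a^*>0$, the $a$th term in (18) is at most $(x_a-x_a^*)^2/x_a^*=O(\Delta)$. If $x_a^*=0$, it equals $x_a$. This is $O(\Delta)$ when $\mu_a<\lambda^*$, and $O(\sqrt\Delta)$ when $\mu_a=\lambda^*$. In row (a), $H^2=O(\Delta)$ and the modulus is bounded. In row (b), $H^4=O(\Delta)$, so

$$
\mathcal M_T(\mu)\le\sup_{H>0}\min\{\sqrt TH,\ O(H^{-2})\}=O(T^{1/3}).
$$

For the reverse inequality in row (b), some activity $j$ has $x_j^*>0$ and left marginal reward $\mu_jh'_-(x_j^*)=\lambda^*$. Otherwise, a slightly larger multiplier would also support $x^*$, contradicting the choice of $\lambda^*$.

Move $\varepsilon$ units from $j$ to an inactive tied activity. The function $h$ has bounded second derivative just to the left of $x_j^*$, so the loss is $O(\varepsilon^2)$. The distance satisfies $H\ge2\sqrt\varepsilon$. Taking $\varepsilon=T^{-1/3}$ in (4) gives $\mathcal M_T(\mu)=\Omega(T^{1/3})$.

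Theorem 2 gives the three upper bounds. For the lower bounds, choose $\Theta=[\epsilon,1-\epsilon]^K$ with $\mu$ in its interior. In rows (b) and (c), the box in Theorem 3 has radius $O(T^{-\alpha})$ and lies in $\Theta$ for large $T$. That theorem completes the proof. ∎
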